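# Solving monotone variational inequalities without knowledge of the norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Self-adaptive extragradient methods in Banach spaces do not need the Lipschitz constant, but they must be told the norm in which the mapping is Lipschitz continuous. We study the cost of withholding that norm. Suppose that a monotone mapping on a bounded convex set is $L$-Lipschitz in a seminorm which has a prox function of range $\Theta$, and put $H=L\Theta$. With this information, $O(H/\varepsilon)$ evaluations reduce the gap function to $\varepsilon$.

On the unit ball of a UMD space, one method attains this bound for all seminorms and prox functions at once, up to a factor depending only on the space. In $L^p$, $2\le p<\infty$, the method is explicit. On a weakly compact convex set, a list of $K$ candidate prox functions costs a factor $O(\log K)$. On the unit ball of $\ell_1$, every deterministic method needs $\exp(\Omega(H/\varepsilon))$ evaluations, even if the mapping is affine and the unknown seminorm is Hilbertian. For Hilbertian seminorms, $\exp(O(1+H/\varepsilon))$ evaluations suffice on every bounded closed convex set.

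**MSC:** 47J20; 90C25; 90C60; 46B09

**Keywords:** Variational inequalities; Monotone mapping; Self-adaptive method; UMD space; Oracle complexity

## 1 Introduction

Korpelevich's extragradient method [1] and its subgradient version [2] solve monotone variational inequalities with a step size determined by the Lipschitz constant. That constant is seldom known, and much work has gone into step size rules that estimate it during the run; see [3] and the recent papers [4–6].

In Banach spaces, Cai et al. [7] introduced a subgradient extragradient method, and Ma [8] equipped it with such a rule. There, however, the Lipschitz constant is only a small part of the prior information. The user also chooses a norm and a prox function, and the number of iterations depends on this choice [9–11]. The best choice is a property of the mapping, which is available only through its values. We therefore ask the question of [8] for the norm itself. Can a method that knows only the feasible set perform as well as one that is given the best norm and prox function?

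Let $H$ be the product of the Lipschitz constant and the range of the prox function. When both the norm and the prox function are given, Mirror-Prox [9] reduces the gap function to $\varepsilon$ in $O(1+H/\varepsilon)$ evaluations. We prove the following.

- If they are the unknown $k$th member of a list with prior weights $\pi_k$, and the feasible set is weakly compact, the additional factor is $O(1+\log(1/\pi_k))$ (Theorem 1).
- On the unit ball of a UMD space with constant $\beta$, no list is needed. The additional factor is $O(\beta^2)$ for all choices simultaneously (Theorem 2). In $L^p$, $2\le p<\infty$, an explicit algorithm achieves the factor $O(p^2)$. In general UMD spaces we prove only that the method exists.
- On an arbitrary bounded closed convex set there is still a bound independent of the dimension, but it is exponential (Theorem 3).
- The exponential cannot be avoided on the unit ball of $\ell_1$. For lists of length $K$, no factor of smaller order than $\log K/(\log\log K)^2$ is valid in general (Theorem 4).

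Thus, for deterministic methods and an unknown Hilbertian seminorm, the complexity on the unit ball of $L^p[0,1]$ has order $H/\varepsilon$ when $1<p<\infty$ and is exponential in $H/\varepsilon$ when $p=1$. Nothing similar happens for convex minimization, where the Frank–Wolfe method uses no norm and needs $O(1+H/\varepsilon)$ evaluations on every compact convex set [12].

The closest earlier results concern AdaGrad [13] and online learning. Ene and Nguyen [14], building on [15], adapt to coordinatewise Lipschitz constants, with a bound in terms of the $\ell_\infty$ diameter. We borrow from these papers the idea of letting the movement of the iterates drive the weights. Diagonal scaling is optimal for stochastic problems on quadratically convex sets [16]. Foster et al. obtain regret bounds that adapt to a list of norms [17], and use the UMD property to bound regret by an empirical Rademacher average [18]. Applied directly to our problem, these regret bounds give the order $\varepsilon^{-2}$. To reach $\varepsilon^{-1}$ one must also control the movement of the iterates in the unknown norm, which is what Theorems 1 and 2 do.

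Section 2 contains definitions and auxiliary facts. Section 3 presents the algorithms and proves the upper and lower bounds. Section 4 gives two examples.

## 2 Mathematical preliminaries

Let $X$ be a real Banach space with dual $X^*$ and closed unit ball $B$. Let $C\subseteq B$ be nonempty, closed and convex, and let $F:C\to X^*$ be monotone. The variational inequality asks for $x\in C$ such that
$$\langle F(x),u-x\rangle\ge0\qquad\forall u\in C. \tag{1}$$
We measure accuracy by the gap function
$$\operatorname{Gap}(x)=\sup_{u\in C}\langle F(u),x-u\rangle .$$
For continuous $F$, it vanishes exactly at the solutions of (1).

A *method* knows $X$, $C$ and $\varepsilon$. It evaluates $F$ at successively chosen points of $C$ and returns a point of $C$. Only evaluations are counted.

**Definition 1** Let $N$ be a seminorm on $X$.

(A1) The mapping $F$ is *$(L,\nu)$-Hölder in $N$*, where $0<\nu\le1$, if
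$$\langle F(x)-F(y),h\rangle\le L\,N(x-y)^\nu N(h)\qquad\forall x,y\in C,\ h\in X. \tag{2}$$
For $\nu=1$ we say that $F$ is *$L$-Lipschitz in $N$*.

(A2) A *geometry* on a convex set $D$ is a triple $(N,\psi,\Theta)$, where $\Theta>0$, $\psi:D\to[0,\Theta]$ is lower semicontinuous, and
$$\psi(sx+(1-s)y)\le s\psi(x)+(1-s)\psi(y)-\tfrac12s(1-s)N(x-y)^2 \tag{3}$$
for $x,y\in D$ and $s\in[0,1]$. It is *Hilbertian* if $N$ comes from a semi-inner product. If $F$ is $L$-Lipschitz in $N$, we say that $F$ has *parameter* $H=L\Theta$ in this geometry.

(A3) For $2\le q<\infty$, $c_q(N)\in[0,\infty]$ is the least $c$ such that
$$\Big(\sum_tN(d_t)^q\Big)^{1/q}\le c\,\Big(\mathbb E\Big\|\sum_t\theta_td_t\Big\|^2\Big)^{1/2}$$
for all finite sequences $(d_t)$ in $X$. Here and below the $\theta_t$ are independent uniform signs.

The algorithm of [8] computes
$$y_n=P_C(Jx_n-\lambda_nF(x_n)),\qquad z_n=P_{T_n}(Jx_n-\lambda_nF(y_n)),$$
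followed by a Halpern step. Here $J$ is the duality mapping, $P$ is the generalized projection, and $T_n$ is a half-space containing $C$. When the denominator below is positive, the step size is updated by
$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu(\|x_n-y_n\|^2+\|z_n-y_n\|^2)}{2\langle F(x_n)-F(y_n),z_n-y_n\rangle}\Big\}.$$
The constant $L$ does not appear, but the norm enters through $J$, through $P$ and through the numerator. These are the uses that we wish to remove.

The space $X$ is *UMD with constant $\beta\ge1$* if
$$\mathbb E\Big\|\sum_ts_t(z_t-z_{t-1})\Big\|^2\le\beta^2\,\mathbb E\|z_m\|^2$$
for every $X$-valued martingale $z_1,\dots,z_m$, with $z_0=0$, and all signs $s_t$. Such spaces are reflexive. They include $L^p$ and the Schatten classes $S_p$ for $1<p<\infty$; see [19].

The first lemma is the usual accuracy certificate [20]. It follows from $\langle F(u),x_t-u\rangle\le\langle F(x_t),x_t-u\rangle$.

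**Lemma 1** *For $x_t\in C$ and convex weights $\lambda_t$,*
$$\operatorname{Gap}\Big(\sum_t\lambda_tx_t\Big)\le\sup_{u\in C}\sum_t\lambda_t\langle F(x_t),x_t-u\rangle .$$

The next lemma is a form of the standard link between uniform convexity and cotype.

**Lemma 2** *Let $(N,\psi,\Theta)$ be a geometry on $D$.*

(i) *If $z\pm w\in D$, then $\frac12\psi(z+w)+\frac12\psi(z-w)-\psi(z)\ge\frac12N(w)^2$. In particular, $N(x-y)^2\le8\Theta$ for $x,y\in D$.*

(ii) *If $D=B$, then $c_2(N)^2\le24\Theta$.*

*Proof* Part (i) is (3) with $s=1/2$.

For (ii), put $S_t=\sum_{i\le t}\theta_id_i$ for $t\le m$, and normalize so that $\mathbb E\|S_m\|^2=1/9$. Jensen's inequality gives $\|d_t\|\le1/3$. Let $\tau$ be the first $t$ with $\|S_t\|>2/3$. By Doob's inequality, $\mathbb P(\tau\le m)\le1/4$. On $\{\tau\ge t\}$ both points $S_{t-1}\pm d_t$ lie in $B$, so (i) gives
$$\Theta\ge\mathbb E\psi(S_{\min(\tau,m)})-\psi(0)\ge\frac12\sum_t\mathbb P(\tau\ge t)N(d_t)^2\ge\frac38\sum_tN(d_t)^2 .$$
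Hence $\sum_tN(d_t)^2\le24\Theta\,\mathbb E\|S_m\|^2$. □

**Lemma 3** *The following classical facts hold.*

(i) *For real $a,d$ and $p\ge2$, $|a+d|^p-|a|^p-p|a|^{p-2}ad\ge2^{1-p}|d|^p$.*

(ii) *In $L^p$, $2\le p<\infty$, $\mathbb E\|\sum_t\theta_td_t\|_p^2\le(p-1)\|\sum_td_t^2\|_{p/2}$.*

(iii) *For vectors $\xi_i,\zeta_j$ in a Hilbert space,*
$$\Big|\sum_{i,j}\frac{(\xi_i,\zeta_j)}{j-i-1/2}\Big|\le\pi\Big(\sum_i\|\xi_i\|^2\Big)^{1/2}\Big(\sum_j\|\zeta_j\|^2\Big)^{1/2}.$$

(iv) *If $f_1,\dots,f_m$ are real lower semicontinuous convex functions on a compact convex set $\Sigma$, then $\min_\Sigma\max_if_i=\sup_\lambda\min_\Sigma\sum_i\lambda_if_i$, where $\lambda$ ranges over convex weights.*

Parts (i)–(iii) are consequences of the inequalities of Clarkson, Khintchine and Hilbert, respectively. Part (iv) is the minimax theorem [21].

## 3 Main results

We work under the following assumption.

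**Assumption 1**

(a) $C$ is a nonempty closed convex subset of the unit ball $B$ of a real Banach space $X$.

(b) $F:C\to X^*$ is monotone.

Our first algorithm is an optimistic dual averaging scheme [22] whose prox function $\Psi_t$ is learned from the increments $d_t=x_{t+1}-x_t$.

**Algorithm A**

(Step 0) Choose $\varepsilon>0$ and $x_0\in C$. Put $g_0=F(x_0)$ and $T=1$.

(Step 1) Put $\gamma=\varepsilon T/12$. For $t=1,\dots,T$, compute
$$x_t\in\operatorname*{argmin}_{x\in C}\Big\{\Big\langle g_{t-1}+\sum_{i=1}^{t-1}g_i,\ x\Big\rangle+\gamma\Psi_t(x)\Big\},\qquad g_t=F(x_t).$$

(Step 2) Compute $R=\sup_{u\in C}\sum_{t=1}^T\langle g_t,x_t-u\rangle$. If $R\le\varepsilon T$, return the mean of $x_1,\dots,x_T$. Otherwise double $T$ and restart Step 1 from $x_0,g_0$.

We use two rules for $\Psi_t$. In both, empty sums are zero, and $\Psi_t$ depends only on $x_1,\dots,x_{t-1}$.

(R1) Given a finite or countable list of geometries $(N_k,\psi_k,\Theta_k)$ on $C$, and weights $\pi_k>0$ with sum $1$, put
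$$\sigma_{k,t}=\sum_{i=1}^t\frac{N_k(d_i)^2}{16\Theta_k},\qquad \Psi_t=\sum_k\pi_ke^{\sigma_{k,t-2}}\frac{\psi_k}{\Theta_k}.$$

(R2) In $X=L^p$, $2\le p<\infty$, put $r=p/2$ and, with pointwise operations and $0^0=1$,
$$\sigma_t=\frac1{8p}\sum_{i=1}^td_i^2,\qquad \Psi_t(x)=\int\Big(\frac12\sigma_{t-2}^{\,r-1}x^2+|x|^p\Big).$$

The minimizers exist when $C$ is weakly compact. By Lemma 1, the returned point has gap at most $\varepsilon$. If the test in Step 2 succeeds for every $T\ge T^*$, then
$$\text{the algorithm uses at most }2+4T^*\text{ evaluations.} \tag{4}$$

For the analysis of one round, let $x_{T+1}$ minimize $\langle\sum_{i=1}^Tg_i,x\rangle+\gamma\Psi_{T+1}(x)$ over $C$, and put
$$W=\sum_{t=1}^T\langle g_t-g_{t-1},x_t-x_{t+1}\rangle .$$
Let $h_t$ be the function minimized by $x_t$. The following estimate is standard for optimistic methods [22].

**Lemma 4** *Suppose that $0\le\Psi_1\le\dots\le\Psi_{T+1}$ and that $h_t(x_{t+1})\ge h_t(x_t)+\gamma\rho_t$ for $1\le t\le T$. Then*
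$$R\le W+\gamma\Big(\sup_C\Psi_{T+1}-\sum_{t=1}^T\rho_t\Big).$$

*Proof* Put $e_t=g_{t-1}$ for $t\le T$, and $e_{T+1}=0$. Then
$$h_{t+1}(x_{t+1})\ge h_t(x_t)+\gamma\rho_t+\langle g_t-e_t+e_{t+1},x_{t+1}\rangle .$$
Sum over $t$ and use $h_1(x_1)\ge\langle e_1,x_1\rangle$. For every $u\in C$ we obtain
$$h_{T+1}(u)\ge\gamma\sum_t\rho_t+\sum_t\langle g_t-e_t,x_{t+1}\rangle+\sum_t\langle e_t,x_t\rangle=\gamma\sum_t\rho_t-W+\sum_t\langle g_t,x_t\rangle .$$
Since $h_{T+1}(u)=\sum_t\langle g_t,u\rangle+\gamma\Psi_{T+1}(u)$, the claim follows. □

If (2) holds, Young's inequality gives
$$W\le L\sum_{t=1}^TN(d_{t-1})^\nu N(d_t)\le L\sum_{t=0}^TN(d_t)^{1+\nu}. \tag{5}$$
It remains to bound this sum without knowing $N$.

**Theorem 1** *Let Assumption 1 hold and let $C$ be weakly compact. Suppose that $F$ has parameter $H$ in the $k$th geometry of the list, where $k$ and $H$ are unknown. Then Algorithm A with rule (R1) returns a point with gap at most $\varepsilon$ after at most*
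$$2+768\Big(1+\log\frac1{\pi_k}\Big)\frac H\varepsilon$$
*evaluations.*

*Proof* Put $\delta_{j,t}=\sigma_{j,t}-\sigma_{j,t-1}$. Lemma 2(i) gives $\delta_{j,t}\le1/2$. By (3) and the minimality of $x_t$, Lemma 4 applies with
$$\rho_t=8\sum_j\pi_je^{\sigma_{j,t-2}}\delta_{j,t}.$$
Let $\Phi=\sum_j\pi_je^{\sigma_{j,T}}$. Since
$$e^{\sigma_{j,t}}-e^{\sigma_{j,t-1}}\le e^{\sigma_{j,t}}\delta_{j,t}\le e^{1+\sigma_{j,t-2}}\delta_{j,t},$$
we have $\sum_t\rho_t\ge2(\Phi-1)$. Also $\Psi_{T+1}\le\Phi$ on $C$.

Write $\sigma=\sigma_{k,T}$. By (5) and Lemma 2(i), $W\le16H(\sigma+1/2)$. As $\Phi\ge\pi_ke^\sigma$, it follows that
$$R\le16H(\sigma+\tfrac12)+2\gamma-\gamma\pi_ke^\sigma .$$
If $T\ge192H(1+\log(1/\pi_k))/\varepsilon$, then $\gamma\ge16H(1+\log(1/\pi_k))$. Using $\sigma-\pi_ke^\sigma\le\log(1/\pi_k)-1$, we get
$$R\le2\gamma+16H\log(1/\pi_k)\le3\gamma\le\varepsilon T .$$
Now apply (4). □

To compete with all geometries, we control the single quantity
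$$Q=\mathbb E\Big\|\sum_{t=1}^T\theta_td_t\Big\|^2 .$$
The passage from an adversary to a martingale in part (ii) below follows the minimax analysis of online learning [23].

**Lemma 5** *In each of the following cases, with $\Lambda=\varepsilon T/(6\beta^2)$,*
$$R\le W+\Lambda(\beta^2-Q). \tag{6}$$

(i) *$X=L^p$, $2\le p<\infty$, $\beta=6p$, and the points are generated with rule (R2).*

(ii) *$X$ is UMD with constant $\beta$, and $x_t=\Xi(g_0,\dots,g_{t-1})\in C$ for $1\le t\le T+1$. Here $\Xi$ is a suitable map depending only on $X$, $C$, $T$ and $\Lambda$.*

*Proof* (i) By Lemma 3(i) and the optimality condition for $x_t$, Lemma 4 applies with
$$\rho_t=\int\Big(\frac12\sigma_{t-2}^{\,r-1}d_t^2+2^{1-p}|d_t|^p\Big).$$
Put $\delta_t=d_t^2/(16r)$ for $t\ge1$, and $\delta_0=0$. We estimate $\sigma_t^r-\sigma_{t-1}^r$ pointwise.

Where $\delta_t+\delta_{t-1}\le\sigma_{t-2}/r$, we have $\sigma_t\le(1+1/r)\sigma_{t-2}$. Hence
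$$\sigma_t^r-\sigma_{t-1}^r\le er\,\sigma_{t-2}^{\,r-1}\delta_t\le\tfrac12\sigma_{t-2}^{\,r-1}d_t^2 .$$
Elsewhere $\sigma_t\le(r+1)(\delta_t+\delta_{t-1})\le4r\max(\delta_t,\delta_{t-1})$. Hence
$$\sigma_t^r-\sigma_{t-1}^r\le(4r\delta_t)^r+(4r\delta_{t-1})^r,$$
and $(4r\delta_t)^r=2^{-p}|d_t|^p$ for $t\ge1$.

Summing and integrating gives $\sum_t\rho_t\ge S^r$, where $S=\|\sigma_T\|_r$. By Hölder's inequality, $\Psi_{T+1}\le1+\frac12S^{r-1}$ on $B$. Considering $S\le1$ and $S\ge1$ separately, we find
$$\sup_C\Psi_{T+1}-\sum_t\rho_t\le1+\tfrac12S^{r-1}-S^r\le2-\tfrac12S .$$
Lemma 3(ii) gives $Q\le8p^2S$. Since $\gamma=18p^2\Lambda$, Lemma 4 yields
$$R\le W+\Lambda(36p^2-9p^2S)\le W+\Lambda(\beta^2-Q).$$

(ii) Let $\Sigma$ be the set of all maps $\Xi$ into $C$ defined on the sequences in $X^*$ of length $1,\dots,T+1$. It is convex, and it is compact in the product of the weak topologies. For $g=(g_0,\dots,g_T)$ and $u\in C$, put
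$$f_{g,u}(\Xi)=\sum_{t=1}^T\Big(\langle g_t,x_{t+1}-u\rangle+\langle g_{t-1},x_t-x_{t+1}\rangle\Big)+\Lambda Q,$$
where $x_t=\Xi(g_0,\dots,g_{t-1})$. This function is convex and lower semicontinuous on $\Sigma$, and the sum equals $\sum_t\langle g_t,x_t-u\rangle-W$. We therefore need $\Xi$ with $f_{g,u}(\Xi)\le\Lambda\beta^2$ for all $(g,u)$.

By compactness, it suffices to satisfy finitely many of these inequalities. By Lemma 3(iv), it then suffices to satisfy their average under an arbitrary finitely supported distribution of $(g,u)$. Given such a distribution, take
$$x_t=\mathbb E[u\mid g_0,\dots,g_{t-1}]\in C,$$
and define $\Xi$ arbitrarily on the other sequences. Then $(x_t)$ is a martingale, and each pairing in $f_{g,u}$ has mean zero. Jensen's inequality and the UMD property give
$$\mathbb EQ\le\mathbb E\Big\|\theta_0x_1+\sum_{t=1}^T\theta_td_t\Big\|^2\le\beta^2\,\mathbb E\|x_{T+1}\|^2\le\beta^2 .$$
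Thus $\mathbb Ef_{g,u}(\Xi)\le\Lambda\beta^2$, as required. □

**Theorem 2** *Let Assumption 1 hold. If $X=L^p$ with $2\le p<\infty$, use Algorithm A with rule (R2) and put $\beta=6p$. If $X$ is any UMD space with constant $\beta$, choose the points in Step 1 by Lemma 5(ii).*

*Suppose that $F$ is $(L,\nu)$-Hölder in a seminorm $N$ with $c_q(N)<\infty$. Without knowing $N$, $L$, $\nu$ or $q$, the method returns a point with gap at most $\varepsilon$ after at most*
$$2+2\Big(\frac{12L\,(\beta c_q(N))^{1+\nu}}{\varepsilon}\Big)^{q/(1+\nu)} \tag{7}$$
*evaluations. In particular, if $F$ has parameter $H$ in some geometry on $B$, then $2+576\beta^2H/\varepsilon$ evaluations suffice.*

*Proof* Put $a=1+\nu$ and $c=c_q(N)$. Since $N(d_0)\le c\|d_0\|\le2c$ and $q\ge2$,
$$\Big(\sum_{t=0}^TN(d_t)^q\Big)^{1/q}\le c\,(Q+4)^{1/2}.$$
Use (5), Hölder's inequality, and $z^{a/2}\le1+z$ with $z=(Q+4)/\beta^2$. This gives
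$$W\le L(2T)^{1-a/q}c^a(Q+4)^{a/2}\le L(2T)^{1-a/q}c^a\beta^{a-2}(\beta^2+Q+4).$$
If $(2T)^{a/q}\ge12L(c\beta)^a/\varepsilon$, the last coefficient is at most $\Lambda$. Then $Q$ cancels in (6), and
$$R\le\Lambda(2\beta^2+4)\le6\Lambda\beta^2=\varepsilon T .$$
Now (7) follows from (4). The last assertion follows from Lemma 2(ii), with $q=2$ and $\nu=1$. □

Lemma 2(i) shows that a mapping with parameter $H$ on $B$ is $2H$-Lipschitz in the norm of $X$. In a 2-uniformly convex space, the last assertion of Theorem 2 therefore already follows from Mirror-Prox, with the convexity constant in place of $\beta$. Its content lies in spaces such as $L^p$ and $S_p$ with $p>2$, whose unit balls carry no geometry with $N=\|\cdot\|$.

We next treat arbitrary feasible sets. The algorithm is a variant of simplicial decomposition [24]. Bounding such methods by the length of a triangular pattern is an idea used for games in [25].

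**Algorithm B**

(Step 0) Choose $x_0\in C$ and put $g=F(x_0)$. Choose $v_1\in C$ with $\langle g,v_1\rangle\le\inf_{u\in C}\langle g,u\rangle+\varepsilon$. Put $m=1$.

(Step 1) On the standard simplex of $\ell_2^m$, apply Algorithm A with rule (R2) and tolerance $\varepsilon/3$ to the monotone mapping
$$\widetilde F(\lambda)=\Big(\Big\langle F\Big(\sum_i\lambda_iv_i\Big),\,v_j-x_0\Big\rangle\Big)_{j\le m}.$$
Its last round gives points $y_1,\dots,y_T\in C$ such that
$$f_m(u)=\frac1T\sum_t\langle F(y_t),y_t-u\rangle$$
satisfies $f_m(v_j)\le\varepsilon/3$ for all $j\le m$.

(Step 2) If some $v\in C$ satisfies $f_i(v)>2\varepsilon/3$ for all $i\le m$, put $v_{m+1}=v$, increase $m$ by one and go to Step 1. Otherwise, separation in $\mathbb R^m$ gives a convex combination of $f_1,\dots,f_m$ that is at most $2\varepsilon/3$ on $C$. Return the corresponding convex combination of the evaluated points.

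**Theorem 3** *Let Assumption 1 hold, and suppose that $F$ has parameter $H$ in an unknown geometry on $C$. Algorithm B returns a point with gap at most $\varepsilon$ after at most $\exp(c(1+H/\varepsilon)^2)$ evaluations, where $c$ is an absolute constant. If the geometry is Hilbertian, the bound improves to $\exp(c(1+H/\varepsilon))$.*

*Proof* The accuracy follows from Lemma 1. Let $\Delta$ be the $N$-diameter of $C$, and put $H_0=L\Delta^2\le8H$. The mapping $\widetilde F$ is $mH_0$-Lipschitz in the Euclidean norm. By Theorem 2, Step 1 uses $O(1+mH/\varepsilon)$ evaluations. It remains to bound $k$ when $v_1,\dots,v_{k+1}$ have been generated.

For $i\le k$ and $j\le k+1$, put $a_{ij}=f_i(v_j)-\varepsilon/2$. Then
$$a_{ij}\le-\varepsilon/6\quad(j\le i),\qquad a_{ij}>\varepsilon/6\quad(j>i). \tag{8}$$
The linear part of $f_i$ is $-G_i$, where $G_i$ is an average of values of $F$. Hence $|\langle G_i-g,h\rangle|\le L\Delta N(h)$ for all $h$. For suitable numbers $A_i$,
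$$a_{ij}=A_i+B_j-P_{ij},\qquad B_j=\langle g,v_1-v_j\rangle,\qquad P_{ij}=\langle G_i-g,v_j-x_0\rangle .$$
Here $B_1=0$, $B_j\le\varepsilon$ and $|P_{ij}|\le H_0$. The signs of $a_{i1}$, $a_{i,k+1}$ and $a_{1j}$ give, in this order,
$$A_i\le H_0,\qquad A_i\ge-H_0-\varepsilon,\qquad B_j\ge-2H_0 . \tag{9}$$

*Case 1: the geometry is Hilbertian.* By the Riesz theorem, $P_{ij}=(\xi_i,\zeta_j)$ with $\|\xi_i\|\le L\Delta$ and $\|\zeta_j\|\le\Delta$. Apply Lemma 3(iii) to each of the three terms of $a_{ij}$, and use (8) and (9):
$$\frac\varepsilon6\,k\log\frac k2\le\sum_{i,j\le k}\frac{a_{ij}}{j-i-1/2}\le\pi k\,(4H_0+2\varepsilon).$$
Thus $\log k=O(1+H/\varepsilon)$.

*Case 2: the geometry is arbitrary.* Let $D=\lfloor\log_2k\rfloor$, and choose $j$ uniformly from $\{1,\dots,2^D\}$. Let $z_l$ be the mean of the $v_i$ over the dyadic interval of length $2^{D-l}$ containing $j$. Then $(z_l)_{l=0}^D$ is a martingale in $C$.

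Its increment $w_l$ is, up to sign, half the difference of the means over the two halves of an interval. Apply (8) with $i$ the last index of the left half. We obtain
$$\varepsilon/6\le|\langle G_i,w_l\rangle|\le|\langle g,w_l\rangle|+L\Delta N(w_l).$$
By (9) and orthogonality of the increments, $\sum_l\mathbb E\langle g,w_l\rangle^2\le(2H_0+\varepsilon)^2$. By Lemma 2(i), $\sum_l\mathbb EN(w_l)^2\le2\Theta$. Therefore
$$D\varepsilon^2/36\le2(2H_0+\varepsilon)^2+4H_0H,$$
and $\log k=O((1+H/\varepsilon)^2)$. □

The lower bounds hide the geometry in a decreasing family of sets, as in the model of branching experts [26]. Part (a) uses the classical chain and resisting oracle [27, 28]. Its logarithm is the one that arises for the main triangle projection [29].

**Theorem 4** *Let $C$ be the unit ball of $\ell_1^n$.*

(a) *Let $T\ge1$, $M=T+2$ and $n\ge(8M^2)^{M-1}$. For every deterministic method using at most $T$ evaluations, there is an affine monotone $F$, with parameter at most $10\log M$ in a Hilbertian geometry on $C$, for which the output has gap at least $1/2$.*

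(b) *Let $M\ge3$ and $n=K=(16M^2)^M$. There are $K$ geometries on $C$ and $K$ monotone mappings $F_k$, where $F_k$ has parameter at most $4\log M$ in the $k$th geometry, with the following property. Every randomized method using fewer than $M$ evaluations has, for some $k$, gap at least $1/10$ on $F_k$ with probability at least $1/2$.*

*Proof* (a) For functionals $a_1,\dots,a_M$ and $\delta>0$, put
$$F(x)=-\delta a_1+\sum_{j=1}^{M-1}\big(\langle a_{j+1},x\rangle a_j-\langle a_j,x\rangle a_{j+1}\big). \tag{10}$$
The linear part is skew-symmetric, so $F$ is monotone, and
$$\langle F(u),x-u\rangle=\delta\langle a_1,u-x\rangle-\sum_{j=1}^{M-1}\big(\langle a_{j+1},x\rangle\langle a_j,u\rangle-\langle a_j,x\rangle\langle a_{j+1},u\rangle\big). \tag{11}$$
If $\langle a_j,u\rangle=\delta$ for all $j$ and $\langle a_M,x\rangle=0$, the right side equals $\delta^2$.

We may assume that the method makes exactly $T$ queries $x_1,\dots,x_T$. Let $x_{T+1}$ be its output. After seeing $x_t$, we choose $a_{t+1}$ vanishing on $E_t=\operatorname{span}(x_1,\dots,x_t)$. All later functionals will also vanish at $x_t$. Hence $F(x_t)$ is determined by $a_1,\dots,a_{t+1}$, and the answers are consistent with the final $F$.

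Take $\delta=1$, $\eta=1/(8M)$ and $a_1=\mathbf 1_{S_1}$, where $|S_1|=(8M^2)^{M-1}$. To choose $a_{t+1}$, take an Auerbach basis $(z_l)$ of $E_t$ and put $w_i=\sum_l|z_l(i)|$. Then $\sum_iw_i\le M$, and $|x(i)|\le w_i\|x\|_1$ for $x\in E_t$.

Let $S_{t+1}\subset S_t$ consist of the $|S_t|/(8M^2)$ indices with the smallest $w_i$. The restriction of $\mathbf 1_{S_{t+1}}$ to $E_t$ has norm at most $\eta$. By the Hahn–Banach theorem it has an extension $b_{t+1}$ with $\|b_{t+1}\|_\infty\le\eta$. Put $a_{t+1}=\mathbf 1_{S_{t+1}}-b_{t+1}$.

Let $u$ be the coordinate vector of the single index in $S_M$. Then $\langle a_1,u\rangle=1$ and $|\langle a_j,u\rangle-1|\le\eta$ for all $j$. By (11),
$$\operatorname{Gap}(x_{T+1})\ge1-2M\eta(1+\eta)\ge\tfrac12 .$$

It remains to exhibit the geometry. Put
$$\widehat x(\xi)=\sum_{j=1}^M\langle a_j,x\rangle e^{\mathrm ij\xi},\qquad N(x)^2=\frac1\pi\int_{-\pi}^\pi|\sin\xi|\,|\widehat x(\xi)|^2\,d\xi .$$
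The linear part of (10) acts on the sequence $(\langle a_j,x\rangle)_j$ as a Fourier multiplier of modulus $2|\sin\xi|$. By Parseval's identity and the Cauchy–Schwarz inequality, $F$ is $1$-Lipschitz in $N$.

For a coordinate vector $x$, this sequence is the indicator of an initial interval plus an error of Euclidean norm at most $\eta\sqrt M\le1/8$. The transform of the indicator is bounded by $\min(M,\pi/|\xi|)$, and
$$\frac2\pi\int_0^\pi\xi\min(M^2,\pi^2/\xi^2)\,d\xi=\pi+2\pi\log M .$$
Thus $\frac12N(x)^2\le\pi+2\pi\log M+\frac1{32}\le10\log M$. By convexity this holds on all of $C$. Take $\psi=N^2/2$.

(b) Index the coordinates by the words of length $M$ in $16M^2$ letters. For a word $k$, let $S_j$ be the set of words that share its first $j$ letters. Put $a_j=\mathbf 1_{S_j}$, $a_{M+1}=0$ and $\eta=1/(4M)$. Define
$$v_j(x)=1-j\eta-\langle a_j,x\rangle,\qquad V_j(x)=\max\{0,v_1(x),\dots,v_j(x)\},\qquad V_0=0,$$
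and
$$F_k(x)=-\sum_{j=1}^M\big(V_j(x)-V_{j-1}(x)\big)a_j .$$

Write $y_j=V_j-V_{j-1}$. Then $y_j\ge0$, $v_j\le V_j$ and $y_j(v_j-V_j)=0$. Let primes denote values at $x'$, and put $\omega_j=V_j-V_j'$. These relations give
$$\langle F_k(x)-F_k(x'),x-x'\rangle=\sum_j(y_j-y_j')(v_j-v_j')\ge\sum_j(\omega_j-\omega_{j-1})\omega_j\ge0 .$$
So $F_k$ is monotone.

Let $m(x)=(\langle a_j-a_{j+1},x\rangle)_{j\le M}$. We have $\langle F_k(x),h\rangle=-\sum_jV_j(x)m_j(h)$ and $|\omega_j|\le\|m(x-x')\|_1$. Put $s=1+1/\log M$ and $N_k(x)=\|m(x)\|_s$. Since $\|m\|_1\le e\|m\|_s$, the mapping $F_k$ is $e^2$-Lipschitz in $N_k$. The function $N_k^2/(2(s-1))$ satisfies (3) by the 2-uniform convexity of $\ell_s$ [30], and it is at most $\frac12\log M$ on $C$. The parameter is therefore at most $4\log M$.

Choose $k$ uniformly at random. We may assume that $x_1,\dots,x_{M-1}$ are the queries and $x_M$ is the output. Call $t$ *good* if $\sum_{i\in S_t}|x_t(i)|\le\eta/2$. In that case $v_j(x_t)\le v_t(x_t)$ for $j>t$, so $F_k(x_t)$ depends only on $x_t$ and the first $t$ letters of $k$.

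Consequently, while all earlier indices are good, $x_t$ agrees with a function of the random seed and the first $t-1$ letters. By Markov's inequality, $t$ is the first index that is not good with probability at most $2/(16M^2\eta)=1/(2M)$. Thus all indices are good with probability at least $1/2$.

On this event let $u=\frac12(e_k+e_{k'})$, where $k'\in S_{M-1}\setminus S_M$. Then $F_k(u)=-a_M/4$, and
$$\operatorname{Gap}(x_M)\ge\tfrac14\big(\tfrac12-\tfrac\eta2\big)\ge\tfrac1{10}.$$
Averaging over $k$ completes the proof. □

In (b), $M$ has order $\log K/\log\log K$, whereas $O(\log\log K)$ evaluations give gap below $1/10$ once the geometry is disclosed. The factor $\log K$ in Theorem 1 is therefore optimal up to $(\log\log K)^2$, as a bound valid for all lists and tolerances.

**Corollary 1** *Let $C$ be the unit ball of $X=L^p[0,1]$, $\ell_p$ or $S_p$, where $1\le p<\infty$. Consider all monotone mappings with parameter at most $H$ in some Hilbertian geometry on $C$. Let $\mathcal T$ be the least number of evaluations with which a deterministic method guarantees gap at most $\varepsilon$ on this class. For $H/\varepsilon$ larger than an absolute constant,*
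$$c_1\frac H\varepsilon\le\mathcal T\le c(p)\frac H\varepsilon\quad(1<p<\infty),\qquad e^{c_1H/\varepsilon}\le\mathcal T\le e^{c_2H/\varepsilon}\quad(p=1),$$
*where $c_1,c_2>0$ are absolute constants.*

*Proof* The upper bounds are Theorems 2 and 3. For the lower bounds, note that multiplying $F$ by a positive constant multiplies the parameter and the gap by that constant.

For $p=1$, the space contains each $\ell_1^n$ as the range of a projection $P$ of norm one. Apply Theorem 4(a) to the projected queries, using the mapping $P^*FP$ and the seminorm $N\circ P$.

For $p>1$, the argument is classical. Put $M=T+2$. Dvoretzky's theorem gives a subspace $Y\subset X^*$ of dimension $2M$ with a Euclidean norm satisfying $\frac12|a|\le\|a\|\le|a|$. In (10), choose the $a_j$ orthonormal in $Y$, with $a_{t+1}$ vanishing on $E_t$, and take $\delta=1/(3\sqrt M)$. Then $F$ is $2$-Lipschitz in the Hilbertian seminorm
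$$N(x)=\sup\{\langle a,x\rangle:a\in Y,\ |a|\le1\}\le\|x\|,$$
so it has parameter $1$. The functional $a\mapsto\delta\sum_j(a,a_j)$ on $Y$ has norm at most $2/3$. By Helly's lemma it is represented by some $u\in B$. Now (11) gives gap at least $1/(9M)$. □

## 4 Examples

The following examples are worked out analytically; we report no numerical experiments.

**Example 4.1** Let $X=L^p(0,2\pi)$ with $2<p<\infty$, and let $C\subseteq B$ be nonempty, closed and convex. Consider
$$F(x)=w\max(0,x)+\sqrt w\,A(\sqrt w\,x)+f,$$
where $0\le w\in L^{p/(p-2)}$, $A$ is a bounded skew-adjoint operator on $L^2$, and $f\in X^*$. This is a weighted and coupled version of Example 4.1 in [8].

The mapping is monotone and $(1+\|A\|)$-Lipschitz in $N(x)=\|\sqrt w\,x\|_2$. By Hölder's inequality, $c_2(N)^2\le\|w\|_{p/(p-2)}$. Algorithm A with rule (R2) therefore stops after at most
$$2+864\,p^2(1+\|A\|)\,\|w\|_{p/(p-2)}/\varepsilon$$
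evaluations, without knowing $w$ or $A$. If $w$ is unbounded, $F$ need not be Lipschitz in $L^2$. Using the norm of $L^p$ as $N$ in (7) would give only the order $\varepsilon^{-p/2}$.

**Example 4.2** Let $C=[-1,1]^n$ with $n\ge8$. Give $\mathbb R^n$ the $L^p$ norm of the uniform probability measure, with $p=\log n$. Then $C\subseteq B\subseteq eC$. A geometry $(N,\psi,\Theta)$ on $C$ gives the geometry $(N,e^2\psi(\cdot/e),e^2\Theta)$ on $B$.

Hence Algorithm A with rule (R2) uses $O(1+H\log^2n/\varepsilon)$ evaluations, where $H$ is the parameter of $F$ in any geometry on the cube. The comparison includes nondiagonal preconditioners and nonquadratic prox functions.

## 5 Conclusions

The cost of not knowing the norm depends on the feasible set. On unit balls of UMD spaces it is a constant factor, and in $L^p$, $2\le p<\infty$, it is attained by an explicit algorithm with one evaluation per iteration. For a finite list of geometries on a weakly compact set, it is at most logarithmic in the length of the list. On the unit ball of $\ell_1$, for deterministic methods and Hilbertian geometries, it raises the complexity from linear to exponential in $H/\varepsilon$.

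Our bounds concern the gap function and make no claim about convergence in norm. We leave open whether the logarithms in Example 4.2 are necessary, and whether the square in Theorem 3 can be removed for non-Hilbertian geometries.
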